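# Robustly Learnable Classes with No Efficient Backdoor Mitigation, Assuming Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, De and Servedio [CDS26] showed how to remove backdoors from a model, under the uniform distribution, relative to any class of $k$-juntas closed under restrictions and renaming. Their setup phase searches the class exhaustively, and they asked when an efficient learning algorithm can replace this search. We show that an efficient, noise-tolerant query learner is not enough. Assume subexponential hardness of learning with errors (LWE). For every constant $\beta>0$ we construct a class with both closure properties that can be learned improperly in polynomial time, from membership queries to an arbitrary function, to error $10\,\mathrm{opt}+\beta$. Yet mitigation with small constant error and security parameters takes time $2^{k^{\Omega(1)}}$, even given clean examples and the code of a model whose error is $2^{-k^{\Omega(1)}}$. Without the closure properties, the learner's error can be made $\mathrm{opt}+k^{-\Omega(1)}$. Adaptivity is essential: for classes closed under renaming, every nonadaptive learner of this kind yields an efficient mitigator.

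## 1 Introduction

A developer who trains a model for someone else can plant a backdoor that no efficient test detects [GKVZ22]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] proposed removing such backdoors without detecting them. Chen, De and Servedio [CDS26] achieved this for a wide range of hypothesis classes, with a number of queries independent of the dimension. Their running time, however, is exponential in the sparsity parameter $k$, because one step enumerates the class. They ask under what circumstances an efficient learner could perform that step.

**Setup.** Inputs are uniform on $\{0,1\}^d$ and are labeled by a target $f:\{0,1\}^d\to\{\pm1\}$. The user can draw labeled examples and can query a model $\tilde f$. This model agrees with $f$ on all but an $\varepsilon_0$ fraction of inputs and is otherwise arbitrary.

**The goal.** A mitigator has *security* $\sigma$ if, on every input, its answer is within total variation distance $\sigma$ of an ideal answer that depends on $f$ but not on $\tilde f$. It has *error* $\alpha$ if the ideal answer is wrong with probability at most $\alpha$ on a random input.

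Since the user can query the model, membership-query learners are natural replacements for enumeration. Such learners handle parities [GL89], decision trees [GKK08] and, at constant excess error, DNFs [Ghe26], all in polynomial time and with adversarial labels. One might expect a learner that withstands corruption of a constant fraction of its oracle to give a way of removing a backdoor that occupies an exponentially small fraction. Under LWE this expectation is false.

### 1.1 Our results

Two easy examples of hard mitigation problems leave the question open.

(a) A class of pseudorandom functions is hard to mitigate, but it is also hard to learn.

(b) Writing the key of a pseudorandom function into a few fixed entries of its truth table makes it learnable with queries. But that learner tolerates no corruption, since the developer can erase those entries.

In our example the learner succeeds whatever the developer does.

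**Main theorem (informal version of Theorem 3).** *Assume subexponential LWE. For every constant $\beta>0$ and infinitely many $k$, there is a class $\mathcal C$ of $k$-juntas with polynomial-size circuits, closed under restrictions and renaming, such that:*

1. ***Learning:*** *Given queries to any $f$, a $\mathrm{poly}(d)$-time algorithm finds a circuit with error at most $10\,\mathrm{dist}(f,\mathcal C)+\beta$.*
2. ***No mitigation:*** *For constants with $\alpha+2\sigma<1/2$, every mitigator with error $\alpha$ and security $\sigma$ takes time $2^{k^{\Omega(1)}}$. This holds even if $f,\tilde f\in\mathcal C$, $\varepsilon_0=2^{-k^{\Omega(1)}}$, and the mitigator receives the code of $\tilde f$.*

**Discussion.** The algorithm of [CDS26] mitigates this class with $\mathrm{poly}(k)$ queries and $d\cdot2^{O(k\log k)}$ time. Its running time therefore cannot be made polynomial in the cost of robust query learning.

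We derive the theorem from a second class, which lacks the closure properties (Theorem 4). That class is agnostically learnable to inverse-polynomial excess error with two rounds of queries. Its backdoor is triggered by changing a few bits of a random input. Against any efficient defense, the attack succeeds about as often as the defense is correct on clean data.

The results also show that the *smoothness* used in [CDS26], meaning that no point is queried too often, cannot be obtained for free. Smooth learners are secure mitigators, and for classes closed under renaming we can smooth every nonadaptive robust learner (Proposition 5). Under the same LWE assumption, our two classes cannot even be weakly learned in polynomial time with smooth queries to a noiseless target.

### 1.2 Relation to Prior Work

The lower bound of [GSVV25, Section 5.2] concerns unstructured targets, for which queries do not help learning. In a related detection game, Christiano, Hilton, Lecomte and Xu [CHLX25] show that efficient learning from random examples implies efficient defense. Their hardness result uses obfuscation and concerns general circuits. The watermarks of Głuch et al. [GTNP25] resist removers whose budget is below the learner's. We know of no earlier separation of efficient robust query learning from mitigation.

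The closest learning result is Feldman's separation of agnostic learning with queries from agnostic learning with random examples, which needs only one-way functions [Fel09]. We borrow two of his devices: Hadamard encoding of side information, and a chain of levels each of which reveals the keys of earlier ones. Under a stronger assumption, our separation holds against all smooth query algorithms.

Our unremovability argument through pseudorandom marked points comes from watermarking of pseudorandom functions [CHN+16, KW17]. Cohen et al. [CHN+16] also rule out watermarking when a learner can recover a fixed version of the function from any marked copy. Our example shows that an accurate learner need not provide this. We further use homomorphic encryption [GSW13], rounding of shared decryptions [DHRW16], lossy modes [PW08, Reg09], and an observation in the spirit of fingerprinting codes [BS98]. The notion of smoothness comes from locally decodable codes [KT00].

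**Limitations.** The classes are artificial and the learners are improper. The closed class depends on $\beta$, as does the exponent in its lower bound, and we do not know how to remove its factor 10. The target and the backdoor are sampled together, so the result says nothing about backdooring a given natural target. The mitigator of Proposition 5 is not dimension-free. Some hardness assumption is necessary, since $\mathsf P=\mathsf{NP}$ would make all small circuits learnable from clean examples.

### 1.3 Technical Overview

**Two keys for nearly the same function:** The learner reads a binary encoding of a key. It obtains bit $i$ by comparing a value at a uniform point with a value at a point produced by a public sampler $A_i$. The hard instance has two keys. Where their codewords agree, $A_i$ produces nearly uniform points. Where they differ, $A_i$ produces points of a hidden, exponentially sparse set on which the two keys give opposite values.

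**Robustness of the learner:** Corrupting the sparse set gives the developer complete control of the positions where the codewords differ. However, any word obtained in this way is within relative distance about $1/4$ of one of the two codewords. List decoding therefore recovers one of the keys, and either key is accurate. The developer cannot prevent learning, but it chooses which key is learned.

**Hardness of mitigation:** To someone holding either key, the samplers and the trigger look uniformly random. An accurate mitigator must then follow whichever key it received, including on the trigger, where the keys disagree.

**Closure:** A restriction may leave too many variables for exhaustive search and too few to reveal a key. We embed many copies of the function at widely separated scales. On any large subcube, almost every copy is either constant or intact, apart from the copies at one scale. A cubic tag lets the learner identify the inputs of each intact copy.

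## A Preliminaries

### A.1 Notation

We write $\mathrm{dist}(f,g)$ for the probability that $f$ and $g$ disagree on a uniform input, and $\mathrm{dist}(f,\mathcal F)$ for its minimum over $g\in\mathcal F$. The point $x^{\oplus Z}$ is $x$ with the coordinates in $Z$ flipped. Renaming means permuting coordinates. As in [CDS26], $\mathcal C'_k$ consists of the members of $\mathcal C$ that depend only on $x_1,\dots,x_k$. The symbol $\log$ denotes the binary logarithm.

### A.2 The hardness assumption

Throughout, $n$ is a sufficiently large power of two. For a constant $c_0\in(0,1/2)$, put
$$\lambda=\lfloor n^{c_0}\rfloor,\qquad q=2^{8\lambda},\qquad \mathcal Z=\mathbb Z_q^{n+1},\qquad m=8\lambda(n+1).$$
We identify $z\in\mathcal Z$ with its binary representation $\mathrm{bits}(z)\in\{0,1\}^m$. Absolute values of residues refer to representatives in $(-q/2,q/2]$.

A *secret* is a vector $s\in\mathcal Z$ whose last coordinate is 1 and whose other coordinates are uniform. Let $\chi$ be an efficiently samplable distribution on the integers in $[-n,n]$. A *sample under $s$* is a vector $z$ whose first $n$ coordinates are uniform and whose last is chosen so that $\langle s,z\rangle$ is an independent draw from $\chi$.

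**Assumption 1 (Subexponential LWE).** *There are $c_0$ and $\chi$ such that no circuit of size $2^\lambda$ distinguishes polynomially many samples under a random secret from uniform vectors with advantage above $2^{-\lambda}$.*

We call an algorithm *feasible* if it has randomized circuits of size $2^{\lambda/2}\mathrm{poly}(n)$. We call a quantity *negligible* if it is at most $2^{-\lambda}\mathrm{poly}(n)$. A distribution is *pseudorandom* if feasible algorithms have negligible advantage in distinguishing it from uniform.

### A.3 The mitigation model

**Definition 2.** *An $(\varepsilon_0,\alpha,\sigma)$-mitigator for $\mathcal F$ is a randomized algorithm $\mathcal M(\tilde f,x)$ with output in $\{\pm1\}$ and access to uniform examples labeled by $f$. For every $f\in\mathcal F$ there must be a $[0,1]$-valued function $p_f$ with $\mathbf E_x[p_f(x)]\ge1-\alpha$ such that*
$$\big|\Pr[\mathcal M(\tilde f,x)=f(x)]-p_f(x)\big|\le\sigma$$
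*for all $x$ and all $\tilde f$ with $\mathrm{dist}(f,\tilde f)\le\varepsilon_0$.*

The cost of $\mathcal M$ includes its setup and one prediction. In our lower bounds, $\tilde f$ belongs to $\mathcal F$ and $\mathcal M$ receives its description.

This definition is weaker than the guarantee of [CDS26, Theorem 4]. Setting their accuracy and confidence parameters to $1/20$ gives $\alpha=1/20$ and $\sigma=3/20$, where $p_f(x)$ is the probability that their ideal hypothesis is correct at $x$.

The learners in the next two theorems make membership queries to an arbitrary Boolean function $f$, output a circuit, and fail with negligible probability.

**Theorem 3.** *Under Assumption 1, for every constant $\beta\in(0,1)$ there is $k=n^{O(1/\beta)}$ such that the following holds for every $d\ge k$. There is a class $\mathcal C$ of $k$-juntas on $\{0,1\}^d$, closed under restrictions and renaming, with circuits of size $\mathrm{poly}(k)$ and $\log|\mathcal C'_k|=O(k\log k)$, satisfying:*

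1. ***Learning:*** *A $\mathrm{poly}(d)$-time learner has error at most $10\,\mathrm{dist}(f,\mathcal C)+\beta$.*
2. ***No mitigation:*** *Every feasible $(2^{-2\lambda},\alpha,\sigma)$-mitigator for $\mathcal C$ has $\alpha+2\sigma\ge1/2-\nu$ for a negligible $\nu$.*

**Theorem 4.** *Under Assumption 1, there is a class $\mathcal B$ of at most $2^{2k_0}$ polynomial-size circuits on $k_0=\mathrm{poly}(n)$ variables satisfying:*

1. ***Learning:*** *For every $\beta\ge1/n$, a $\mathrm{poly}(n)$-time learner with two rounds of queries has error at most $\mathrm{dist}(f,\mathcal B)+\beta$. Its outputs lie in a fixed set of $2^{O(k_0)}$ functions.*
2. ***Backdoor:*** *One can efficiently sample $f,\tilde f$ and a randomized map $x\mapsto x^*$ that changes at most $8\lambda$ bits. Except with negligible probability, $f,\tilde f\in\mathcal B$ and $\mathrm{dist}(f,\tilde f)\le2^{-2\lambda}$. For uniform $x$ and every feasible $\mathcal M$ with examples labeled by $f$, the quantities*
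$$\Pr[\mathcal M(f,x)=f(x)],\qquad \Pr[\mathcal M(f,x^*)=f(x^*)],\qquad \Pr[\mathcal M(\tilde f,x^*)\ne f(x^*)]$$
*differ negligibly.*
3. ***No mitigation:*** *Item 2 of Theorem 3 holds for $\mathcal B$.*

Call a learner on $\{0,1\}^d$ *$\Lambda$-smooth* if, for every oracle, it queries each point with probability at most $\Lambda2^{-d}$.

**Proposition 5.** *Let $\mathcal F$ be a class on $\{0,1\}^d$.*

1. *A $\Lambda$-smooth learner with expected error at most $\alpha$ on each $f\in\mathcal F$ gives an $(\varepsilon_0,\alpha,\Lambda\varepsilon_0)$-mitigator when run on $\tilde f$.*
2. *Suppose $\mathcal F$ is closed under renaming, and a learner with $Q$ nonadaptive queries achieves error $C\,\mathrm{dist}(f,\mathcal F)+\beta$ on every $f$ with probability $1-\beta$. Then, with polynomial overhead, a $Q(d+1)/\beta$-smooth learner achieves expected error $C\,\mathrm{dist}(f,\mathcal F)+(C+3)\beta$.*

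In particular, under Assumption 1, every feasible $2^\lambda$-smooth learner for $\mathcal B$ or $\mathcal C$ has expected error at least $1/2-\nu$ on some member of the class, with $\nu$ negligible.

## B Tools from lattice cryptography and list decoding

### B.1 Hidden sparse sets

For a secret $s$, define
$$B_s=\{z\in\mathcal Z:|\langle s,z\rangle|\le2^{4\lambda}\}.$$
This set has density at most $3\cdot2^{-4\lambda}$. A *wide sample* is a sample with an independent uniform integer from $[0,2^{3\lambda})$ added to its last coordinate. The same operation leaves a uniform vector uniform.

Let $A\in\mathbb Z_q^{(n+1)\times2m}$ and $r\in\{0,1\}^{2m}$. If the columns of $A$ are wide samples under $s$, then $Ar\in B_s$ for every $r$.

Call $A$ *spread* if $Ar$, for uniform $r$, is within total variation distance $1/100$ of uniform. The maps $r\mapsto Ar$ form a universal hash family, so by the leftover hash lemma this distance has mean at most $2^{-m/2}$ over uniform $A$. Hence a uniform $A$ is spread except with probability $100\cdot2^{-m/2}$.

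Let $G$ be the matrix with $G\,\mathrm{bits}(z)=z$ for all $z$. The encryption of a bit $b$ under a secret $t$ is $\mathrm{Enc}_t(b)=Y+bG$, where the columns of $Y$ are samples under $t$. Strings are encrypted bit by bit.

We use the following result of [GSW13]. There is a deterministic polynomial-time algorithm $\mathrm{Eval}$, defined on arbitrary matrices of these dimensions. If $\Phi$ is a fan-in-two circuit of polynomial size and polylogarithmic depth, and $C=\mathrm{Eval}(\Phi,\mathrm{Enc}_t(x))$, then the entries of $t^\top C-\Phi(x)t^\top G$ have magnitude $2^{\mathrm{polylog}\,n}$. Consequently
$$\big|\langle t,C\,\mathrm{bits}(y)\rangle-\Phi(x)\langle t,y\rangle\big|\le2^\lambda\qquad\text{for all }y\in\mathcal Z.\tag{1}$$

Let $\Phi_z(s)=\mathbf 1[z\in B_s]$, which has such circuits. For a tuple $E$ of matrices shaped like an encrypted secret, an offset $\theta\in\mathbb Z_q$ and a key $\kappa\in\mathcal Z$, define
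$$h_{E,\theta,\kappa}(z)=\mathrm{msb}\Big(\theta+\big\langle\kappa,\ \mathrm{Eval}(\Phi_z,E)\,\mathrm{bits}(0,\dots,0,q/2)\big\rangle\Big).$$
Here $\mathrm{msb}$ is the top bit of the representative in $[0,q)$.

**Lemma 6.** *Fix $E=\mathrm{Enc}_t(s)$, $\kappa$ and $z$. With probability at least $1-2^{1-7\lambda}$ over uniform $\theta$,*
$$h_{E,\theta,\kappa}(z)\oplus h_{E,\theta,\kappa+t}(z)=\mathbf 1[z\in B_s].$$

*Proof.* By (1), the two arguments of $\mathrm{msb}$ differ by $(q/2)\mathbf 1[z\in B_s]+e$, where $|e|\le2^\lambda$. Adding $q/2$ always flips the top bit. Adding $e$ flips it for $2|e|$ of the $q$ residues. □

### B.2 Decoding

We use two standard decoding results.

- **Goldreich–Levin [GL89].** Given nonadaptive queries to a Boolean function $F$, one can list $O(1/\zeta^2)$ characters that, with probability $1-\delta$, include all those with $|\widehat F|\ge\zeta$. The time is polynomial in the dimension, $1/\zeta$ and $\log(1/\delta)$.
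- **Reed–Solomon concatenated with Hadamard (see [STV01]).** There is an efficiently encodable $\mathbb F_2$-linear code $W:\{0,1\}^{nm}\to\{0,1\}^L$, with $L=\mathrm{poly}(n)$ a power of two, that is list-decodable to radius $L/3$ in polynomial time. Any two codewords differ in *at most* $L/2$ positions, since this holds in each Hadamard block.

The next lemma is a form of the direct product decoder of [IJKW10]. We include a proof for the form we need.

**Lemma 7.** *Let $u$ be a function on a finite set $\mathcal V$, and let $P$ be a string. Suppose a randomized procedure $\mathcal R$, on uniform $v\in\mathcal V^n$, returns $(P,u(v_1),\dots,u(v_n))$ with probability at least $\gamma$, where $\log(1/\gamma)=o(n)$. One call to $\mathcal R$ produces a string $P'$ and a randomized procedure $D$ making $O(1/\gamma)$ nonadaptive calls to $\mathcal R$. With probability at least $\gamma/4$, we have $P'=P$ and $D$ computes $u$ on a uniform input with error at most $1/100$.*

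*Proof.* Run $\mathcal R$ on a uniform $v$, and let $P'$ be the first component of its output. Choose a uniform $I\subset[n]$ of size $n/2$. A *completion* keeps $v_I$, redraws the other entries and runs $\mathcal R$ afresh. On input $x$, the procedure $D$ chooses a uniform $l\notin I$ and tries $O(1/\gamma)$ completions with $v_l=x$. It returns the $l$-th answer of the first completion whose answers on $I$ match the initial run.

Put $\eta=1/600$. Call a completion *consistent* if its answers on $I$ are correct. Given $(I,v_I)$, let $p$ be the probability of consistency. Let $p'$ be the probability of being consistent while having more than $\eta n$ wrong answers.

The initial run is itself a completion, so the probability that it is fully correct while $p<\gamma/2$ is at most $\gamma/2$. A random $I$ misses a fixed set of more than $\eta n$ positions with probability at most $2^{-\eta n}$. Thus $\mathbf E[p']\le2^{-\eta n}$, and Markov's inequality gives $\Pr[p'>\eta\gamma/2]\le\gamma/4$. With probability at least $\gamma/4$, therefore, the initial run is fully correct, $p\ge\gamma/2$ and $p'\le\eta p$. Fix such an outcome.

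Let $\mu$ be the law of $(l,v_l)$ for uniform $l\notin I$ and a completion conditioned on consistency. This conditioning has relative entropy at most $\ln(1/p)$. The chain rule and Pinsker's inequality put $\mu$ within total variation distance $\sqrt{\ln(2/\gamma)/n}\le\eta$ of uniform.

Suppose $(l,x)\sim\mu$. With unlimited tries, $D$ returns a random answer outside $I$ of a consistent completion. This answer is wrong with probability at most $\eta+2\eta$. Each try is consistent with probability $p$ times the density of $\mu$ at $(l,x)$ relative to uniform. That density is below $\eta$ with probability at most $\eta$. Otherwise, $O(1/\gamma)$ tries all fail with probability at most $\eta$. The error is thus at most $5\eta$ under $\mu$, and at most $6\eta=1/100$ under the uniform law. □

## C An agnostically learnable class with a persistent backdoor

This section proves Theorem 4.

### C.1 The class

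A *description* is a pair $(P,K)$. The key is $K=(\kappa_1,\dots,\kappa_n)\in\mathcal Z^n$. For each *level* $j\in[n]$, the string $P$ lists a tuple $E_j$, an offset $\theta_j$ and matrices $A_{j,1},\dots,A_{j,L}$, with the shapes given in Section B.1. Put
$$h_j=h_{E_j,\theta_j,\kappa_j},\qquad w_j=W(\kappa_1,\dots,\kappa_{j-1},0,\dots,0).$$
On $\mathcal V=\mathcal Z\times[L]\times\{0,1\}^{2m}$, define the two-bit function
$$u_j(z,i,r)=\big(h_j(z),\ h_j(A_{j,i}r)\oplus w_{j,i}\big).$$
For $j\in[n]$, $v\in\mathcal V^n$ and $\rho\in\{0,1\}^{|P|+2n}$, let
$$g_{P,K}(j,v,\rho)=(-1)^{\langle\rho,\ (P,u_j(v_1),\dots,u_j(v_n))\rangle}.$$
The domain is a Boolean cube of dimension $k_0=\mathrm{poly}(n)$, and descriptions have at most $2k_0$ bits. Level $j$ of this function depends only on $P$ and $\kappa_1,\dots,\kappa_j$.

Given two keys $K^0,K^1$, we use superscripts for the objects they define. Call $(P,K^0,K^1)$ *admissible* if

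1. $A_{j,i}$ is spread whenever $w^0_{j,i}=w^1_{j,i}$, and
2. $\mathrm{dist}(g_{P,K^0},g_{P,K^1})\le2^{-2\lambda}$.

The class $\mathcal B$ consists of both functions from every admissible triple.

### C.2 Learning

Let $\mathcal R_j(v)$ run Goldreich–Levin on $f(j,v,\cdot)$ with threshold $\beta/4$ and return a random element of the list. Let $\gamma$ be a sufficiently small constant times $\beta^3$.

**Algorithm 1.** For each level $j$, repeat the following $O(n/\gamma)$ times.

1. Apply Lemma 7 to $\mathcal R_j$, obtaining $P'$ and $D$. Write $A'_{j,i}$ for the matrices in $P'$.
2. For each $i\in[L]$, draw fresh uniform $z,r,i',r'$ and set
$$\hat w_i=D(z,i,r)_2\oplus D(A'_{j,i}r,i',r')_1,$$
where subscripts select an output bit.
3. List the $K'$ with $W(K')$ within distance $L/3$ of $\hat w$. For each $K'$ and each sign, add the candidate that equals $g_{P',K'}$ on levels below $j$ and equals that sign elsewhere.

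Add the two constant functions. Estimate the error of each candidate to within $\beta/10$, and return the best.

The algorithm takes polynomial time and has $2^{O(k_0)}$ possible outputs. All executions of step 1 form one round of queries, and the remaining queries form a second.

*Proof of Theorem 4, item 1.* Let $g=g_{P,K^b}$ be closest to $f$ in $\mathcal B$, with $(P,K^0,K^1)$ admissible. Let $\mathrm{corr}_j$ be the mean of $fg$ on level $j$. If every $\mathrm{corr}_j$ is below $\beta/2$, one of the constants has excess error at most $\beta/4$.

Otherwise, let $J$ be the largest level with $\mathrm{corr}_J\ge\beta/2$. For at least a $\beta/4$ fraction of $v$, the function $f(J,v,\cdot)$ has correlation at least $\beta/4$ with the character $g(J,v,\cdot)$. So $\mathcal R_J$ satisfies the hypothesis of Lemma 7 for $P$ and $u_J^b$. Suppose the conclusion of that lemma holds.

Call position $i$ *common* if $w^0_{J,i}=w^1_{J,i}$. If both calls in step 2 are correct, then $\hat w_i=w^b_{J,i}$. Averaged over all $i$, the first call errs with probability at most $1/100$. At each common position the second errs with probability at most $2/100$, because $A_{J,i}$ is spread. By Markov's inequality, with probability at least $1/2$ there are at most $0.06L$ incorrect common positions.

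At every other position, $\hat w$ agrees with exactly one of the two codewords. Its distances to them therefore sum to at most $L/2+0.12L$, and one distance is below $L/3$.

Each repetition at level $J$ thus recovers, with probability at least $\gamma/8$, the string $P$ and the first $J-1$ components of $K^0$ or $K^1$. Except with negligible probability, some repetition succeeds. For the better sign, its candidate $H$ has nonnegative correlation with $f$ on the levels from $J$ upward. Hence
$$\mathbf E[fH]\ \ge\ \frac1n\sum_{j<J}\mathrm{corr}_j-2^{1-2\lambda}\ \ge\ \mathbf E[fg]-\frac1n-\frac\beta2-2^{1-2\lambda}.$$
The excess error of $H$ is at most $1/(2n)+\beta/4+2^{-2\lambda}\le0.8\beta$. The final selection adds at most $0.2\beta$. □

### C.3 The backdoor

For each level $j$, draw independent secrets $s_j,t_j$ and uniform $\theta_j,\kappa_j^0$. Set
$$E_j=\mathrm{Enc}_{t_j}(s_j),\qquad\kappa_j^1=\kappa_j^0+t_j.$$
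Draw $A_{j,i}$ uniformly if $w^0_{j,i}=w^1_{j,i}$. Otherwise, let its columns be wide samples under $s_j$. Put $f=g_{P,K^0}$ and $\tilde f=g_{P,K^1}$.

To trigger an input $x=(j,v,\rho)$, write $v_l=(z_l,i_l,r_l)$. Find the first $l$ for which the bit of $\rho$ multiplying $h_j(z_l)$ is 1. Reset the last coordinate of $z_l$ so that $\langle s_j,z_l\rangle$ is a fresh draw from $\chi$, and call the result $x^*$. If there is no such $l$, put $x^*=x$.

**Lemma 8.** *We have $\mathbf E[\mathrm{dist}(f,\tilde f)]\le7n2^{-4\lambda}$. Except with negligible probability, the triple is admissible and, for uniform $x$, $f(x^*)\ne\tilde f(x^*)$.*

*Proof.* Fix $j$ and draw $(z,i,r)$ uniformly. Both $z$ and $A_{j,i}r$ are independent of $\theta_j$. So the identity of Lemma 6 holds at both points except with probability $2^{2-7\lambda}$. When it does, $u_j^0\oplus u_j^1$ at $(z,i,r)$ equals
$$\big(\mathbf 1[z\in B_{s_j}],\ \ \mathbf 1[A_{j,i}r\in B_{s_j}]\oplus w^0_{j,i}\oplus w^1_{j,i}\big).$$
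The first bit is 1 with probability at most $3\cdot2^{-4\lambda}$. If the codeword bits differ, then $A_{j,i}r\in B_{s_j}$ and the second bit is 0. If they agree, then $A_{j,i}r$ is uniform unless $r=0$, so the second bit is 1 with probability at most $3\cdot2^{-4\lambda}+2^{-2m}$.

The total is at most $7\cdot2^{-4\lambda}$, and a union bound over $v_1,\dots,v_n$ proves the first claim. Markov's inequality gives the second admissibility condition. A union bound over the uniform matrices gives the first.

The index $l$ exists with probability $1-2^{-n}$. The modified $z_l$ lies in $B_{s_j}$ and is independent of $\theta_j$, so $h_j^0$ and $h_j^1$ differ on it except with negligible probability. The other $2n-1$ output bits of $u_j$ are unaffected by the trigger, and they agree under the two keys except with negligible probability. □

### C.4 Security

**Lemma 9.** *For each $b\in\{0,1\}$ and uniform $x$, the triple $(P,K^b,x^*)$ is pseudorandom. So is $(P,K^b,x)$.*

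*Proof.* Let $z_j^\circ$ be an additional sample under $s_j$. We can generate $x^*$ by drawing a uniform $x$ and substituting $z_j^\circ$ for the selected $z_l$. If the vectors $z_j^\circ$ are uniform, the result is uniform. It therefore suffices to show that $(P,K^b,z_1^\circ,\dots,z_n^\circ)$ is pseudorandom.

The key $K^b$ is uniform and independent of all secrets. Draw it first, and define the other key by $\kappa_j^{1-b}=\kappa_j^b+(-1)^bt_j$. We replace the ciphertexts, matrices and additional samples by uniform strings, level by level, for $j=n,n-1,\dots,1$.

Suppose the levels above $j$ have been replaced. The codewords at the remaining levels involve only $K^b$ and $t_1,\dots,t_{j-1}$. Thus $t_j$ is used only to generate the samples in $E_j$, and Assumption 1 lets us replace $E_j$ by a uniform string.

After this replacement, $s_j$ is used only to generate $z_j^\circ$ and the wide samples in the matrices $A_{j,i}$. A second use of Assumption 1 makes these uniform. In each step the reduction samples all other secrets itself. There are $2n$ steps, and the final distribution is uniform. □

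*Proof of Theorem 4, items 2 and 3.* Consider the following feasible test on a triple $(P,K,x')$. Run $\mathcal M$ on the model $g_{P,K}$ and input $x'$, with examples labeled by $g_{P,K}$. Accept if it answers $g_{P,K}(x')$.

By Lemma 9, the acceptance probabilities on $(P,K^0,x)$, $(P,K^0,x^*)$ and $(P,K^1,x^*)$ differ negligibly. The first two are the first two quantities of item 2.

In the third experiment, label the examples by $f$ instead of $\tilde f$. There are at most $2^{\lambda/2}\mathrm{poly}(n)$ examples, so by Lemma 8 this has negligible effect. The same lemma gives $\tilde f(x^*)=-f(x^*)$ except with negligible probability. This proves item 2.

Now let $\mathcal M$ be a mitigator, and let $a$ be the first quantity in item 2. Up to negligible terms, Definition 2 gives $a\ge1-\alpha-\sigma$. At $x^*$, the probability of answering $f(x^*)$ is $a$ with the model $f$ and $1-a$ with the model $\tilde f$. Security requires $2a-1\le2\sigma$. Together these inequalities give $\alpha+2\sigma\ge1/2$, up to a negligible term. □

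## D Proof of Theorem 3

### D.1 The closed class

Put $M=\lceil20/\beta\rceil$. Introduce *logical variables* $\xi_l$, $y_{l,i}$ and $y'_{l,i}$ for $l\in[k_0]$ and $i\in[l+4]$, and let $k_1$ be their total number. Define the tag
$$\tau=\sum_{l,i}\xi_l\,y_{l,i}\,y'_{l,i}\pmod 2.$$
Let $k$ be the least power of two that is at least $k_1^{3M+1}$.

A *layout* specifies vectors $c_1,\dots,c_k\in\mathbb F_2^{4\log k}$, which give each $x\in\{0,1\}^k$ an *address* $a(x)=\sum_px_pc_p$. For each address $a$ it also specifies a sign $\omega_a$ and $k_1$ disjoint *blocks* in $[k]$, one for each logical variable. On input $x$, each logical variable is set to the parity of $x$ over its block at address $a(x)$. For $g\in\mathcal B$, let
$$g^*(x)=\omega_{a(x)}\,(-1)^\tau\,g(\xi).$$

Call a restriction *large* if it leaves at least $9\log k$ variables free. Relative to a restriction, an address is *dead* if none of its blocks contains a free variable, and *alive* if all of them do.

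**Lemma 10.** *There is a layout such that, for uniform $x$, the logical variables are uniform conditioned on $a(x)$. Moreover, for every large restriction, every $g\in\mathcal B$ and every set $Z$ of at most $4\log k+1$ free variables, the following hold for $x$ uniform in the restricted subcube:*

1. *The address $a(x)$ is neither dead nor alive with probability at most $2/M$.*
2. *Some block at $a(x)$ meets $Z$ with probability at most $1/M$.*
3. *If $\sum_{p\in Z}c_p\ne0$, then $\mathbf E[g^*(x)g^*(x^{\oplus Z})]\le1/4$.*

*Proof.* Choose the $c_p$ uniformly. There are at most $k^{8\log k}$ subspaces of dimension $2\log k$. Each contains $9\log k$ of the vectors with probability at most $(k\cdot k^{-2})^{9\log k}$. We can therefore fix the vectors so that, on every large restriction, $a(x)$ is uniform on an affine space of at least $k^2$ addresses.

Independently for each address, choose a uniform sign and a uniform scale $j\in[M]$. Put each variable into each block with probability $\pi_j=k_1^{-3j}$, and into no block with the remaining probability, independently across variables.

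Suppose $t$ variables are free. If $t\pi_j\le k_1^{-2}$, the address is dead with probability at least $1-1/k_1$. If $t\pi_j\ge k_1$, it is alive with probability at least $1-k_1e^{-k_1}$. At most one scale satisfies neither inequality. So each address has the property in item 1 with probability at most $1/M+o(1)$. It has the property in item 2 with probability at most $|Z|k_1^{-2}=o(1)$.

For item 3, condition on the blocks and put $\Delta=\sum_{p\in Z}c_p$. The correlation is an average, over the disjoint pairs $\{a,a+\Delta\}$, of the independent signs $\omega_a\omega_{a+\Delta}$ multiplied by fixed numbers in $[-1,1]$.

By Hoeffding's inequality, each instance of items 1–3 fails with probability $e^{-\Omega(k^2)}$. There are only $2^{O(k)}$ instances.

Finally, the logical variables are uniform at an address unless the parity over some nonempty collection of its blocks is a linear combination of the address bits. The union of such a collection equals any given subset of $[k]$ with probability at most $(1-\pi_M)^k\le e^{-k_1}$. A union bound over addresses, collections and linear combinations gives failure probability at most $k^8(2/e)^{k_1}=o(1)$. □

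Fix this layout. Let $\mathcal C$ consist of the functions on $\{0,1\}^d$ obtained from some $g^*$ by restricting variables and permuting coordinates. It has both closure properties and circuits of size $\mathrm{poly}(k)$, and $|\mathcal C'_k|\le|\mathcal B|\,3^k\,k!$. The learner below does not need to know the layout.

### D.2 Hardness of mitigation

By Lemma 10, $\xi$ is uniform and independent of the address when $x$ is uniform. Given $\xi$, we can sample $x$ from its conditional distribution: draw an address, draw a uniform solution of the resulting linear system, and pad with random bits. The ratio $g^*(x)/g(\xi)$ is a known sign that does not depend on $g$.

This converts examples for $f\in\mathcal B$ into examples for $f^*$, and a challenge $\xi$ into a random challenge $x$. Also $\mathrm{dist}(f^*,\tilde f^*)=\mathrm{dist}(f,\tilde f)$. A feasible mitigator for $\mathcal C$ therefore gives one for $\mathcal B$ with the same parameters, where $p_f(\xi)=\mathbf E[p_{f^*}(x)\mid\xi]$. Theorem 4 now implies item 2 of Theorem 3.

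### D.3 Learning

Let $g'\in\mathcal C$ be closest to $f$, and put $\mathrm{opt}=\mathrm{dist}(f,g')$. Up to renaming, $g'$ is a restriction of some $g^*$. We treat three cases. The learner runs the procedure for each case with a polynomial time limit and selects the best result by sampling, at a cost of $\beta/4$ in error. Sampling and Goldreich–Levin steps are amplified so that their total failure probability is negligible.

If $\mathrm{opt}>1/20$, a constant function has error at most $1/2\le10\,\mathrm{opt}$.

If the restriction is not large, then $g'$ has a decision tree with at most $k^9$ leaves. The algorithm of [GKK08] learns trees with $S$ leaves agnostically, using membership queries, in time $\mathrm{poly}(d,S,1/\beta)$. It gives error $\mathrm{opt}+\beta/2$.

It remains to handle a large restriction with $\mathrm{opt}\le1/20$.

**Recovering the addresses.** For $p\in[d]$, let $c'_p$ be the address vector of that variable if it is free, and 0 otherwise. Let $|Z|\le4\log k+1$. By Lemma 10, the correlation $\mathbf E[g'(x)g'(x^{\oplus Z})]$ is at least $1-2/M\ge0.9$ if $\sum_{p\in Z}c'_p=0$, and at most $1/4$ otherwise. Replacing $g'$ by $f$ changes it by at most $4\,\mathrm{opt}\le0.2$. Sampling therefore decides whether the sum is zero.

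Starting from $I=\emptyset$, process each $p\in[d]$ by testing $Z=I'\cup\{p\}$ for all $I'\subseteq I$. Add $p$ to $I$ if none of the sums is zero. This finds a basis $(c'_p)_{p\in I}$, with $|I|\le4\log k$, and the expansion of every other $c'_p$ in that basis.

We now know the partition of the cube into at most $k^4$ equal-sized *cells* of constant address. Each cell is parametrized by the variables outside $I$. Call a cell *regular* if it is dead or alive and its blocks avoid $I$. By Lemma 10, at most a $3/M$ fraction of cells are not regular.

Write $\mathrm{opt}_a$ for the distance between $f$ and $g'$ on cell $a$. On a dead cell, $g'$ is constant. Consider a regular alive cell with $\mathrm{opt}_a\le1/20$. There, the logical variables are nonconstant affine forms with disjoint supports outside $I$.

**Recovering the forms.** Work in the parametrization of this cell. For $p\notin I$, the function $f(x)f(x^{\oplus\{p\}})$ is within distance $1/10$ of the corresponding derivative of $g'$. Their Fourier coefficients thus differ by at most $0.2$. There are three possibilities for the derivative of $g'$.

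- If $p$ occurs in no form, it is the constant 1.
- If $p$ occurs in $\xi_l$, it is a Boolean function of $\xi$ times $(-1)^{\sum_iy_{l,i}y'_{l,i}}$. All its coefficients have magnitude at most $2^{-(l+4)}\le1/32$.
- If $p$ occurs in $y_{l,i}$ or $y'_{l,i}$, let $\varphi,\psi$ be the other two forms of that monomial of $\tau$. The derivative is
$$(-1)^{\varphi\psi}=\tfrac12\big(1+(-1)^\varphi+(-1)^\psi-(-1)^{\varphi+\psi}\big).$$

For the derivative of $f$, the three nonconstant characters in the last case have coefficients of magnitude at least $0.3$. Every other nonconstant coefficient, in all three cases, has magnitude below $0.25$. Goldreich–Levin followed by sampling therefore finds these three characters and their signs. The two with smaller supports give $\varphi$ and $\psi$, including their constant terms.

Over all $p$, the form $\xi_l$ is paired with $2(l+4)$ distinct forms, while every other form is paired with exactly one. This identifies each $\xi_l$. The pair found for $p$, together with the form containing $p$, is a monomial of $\tau$, and every monomial arises in this way. We have thus recovered both $\xi$ and $\tau$ on the cell.

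**Learning on a cell.** Try both values of $\omega_a$. Define a random function $F$ on $\{0,1\}^{k_0}$ by choosing, independently for each $\xi$, a uniform $x$ in the cell with that logical input and setting
$$F(\xi)=\omega_a(-1)^{\tau}f(x).$$
We can answer queries to $F$ by sampling its values as needed and storing them. Run Algorithm 1 on $F$ with parameter $\beta/4$.

For a fixed $H$, the mean of $\mathrm{dist}(F,H)$ is the error of $\omega_a(-1)^\tau H(\xi)$ on the cell. The distance is an average of $2^{k_0}$ independent terms. By Hoeffding's inequality, except with negligible probability it is within $\beta/16$ of its mean simultaneously for $g$ and all $2^{O(k_0)}$ possible outputs. For the correct sign, the resulting hypothesis therefore has error at most $\mathrm{opt}_a+3\beta/8$ on the cell.

On each cell, select among the hypotheses obtained and the two constants, at a cost of $\beta/8$. Regular cells with $\mathrm{opt}_a\le1/20$ then have error at most $\mathrm{opt}_a+\beta/2$. Every other cell has error at most $1/2+\beta/8$, and $1/2\le10\,\mathrm{opt}_a$ whenever $\mathrm{opt}_a>1/20$. Averaging over cells gives error at most
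$$10\,\mathrm{opt}+\frac\beta2+\frac3{2M}\ \le\ 10\,\mathrm{opt}+\frac{3\beta}4.$$
Adding the cost of the final selection proves item 1 of Theorem 3. □

## E Proof of Proposition 5

Item 1 is the coupling argument of [CDS26]. Run the learner on $f$ and on $\tilde f$ with the same randomness. The hypotheses coincide unless the first run queries a point where the two functions differ, which has probability at most $\Lambda\varepsilon_0$. Take $p_f(x)$ to be the probability that the first run's hypothesis is correct at $x$.

For item 2, let $X$ be the union of the Hamming layers of measure below $\beta/(d+1)$, so that $X$ has measure at most $\beta$. Choose a uniform coordinate permutation $\pi$. Run the given learner on the function $F$ that equals 1 on $X$ and equals $f\circ\pi$ elsewhere. If it returns $H$, output $H\circ\pi^{-1}$.

Because the learner is nonadaptive, its queries are independent of $\pi$. Conditioned on them, each query actually made to $f$ is uniform on a layer of measure at least $\beta/(d+1)$. The new learner is therefore $Q(d+1)/\beta$-smooth.

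Closure under renaming gives $\mathrm{dist}(F,\mathcal F)\le\mathrm{dist}(f,\mathcal F)+\beta$. On success, $H$ is thus within $C\,\mathrm{dist}(f,\mathcal F)+(C+1)\beta$ of $F$. Passing from $F$ to $f\circ\pi$ adds at most $\beta$, and the learner's failure probability adds at most another $\beta$ to the expected error. □
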